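\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Convergence Analysis of the Deep Ritz Method\\
with Monte Carlo and Quasi-Monte Carlo Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Ritz Method (DRM) trains a neural network on a sampled energy
integral. For the Poisson and static Schr\"odinger equations with Neumann
boundary conditions, Fu and Wang bounded its generalization and training errors
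under both Monte Carlo (MC) and quasi-Monte Carlo (QMC) sampling. We give a
short, elementary proof of all four bounds. One integration by parts controls
the quadrature error of the loss and of its gradient, uniformly in the weights
and for both kinds of sampling. One descent inequality converts this into the
training error. No Rademacher complexity, covering number or conditional
expectation is needed. The proof also removes the logarithm from the MC
generalization bound and improves the QMC training bound from
$O(n^{-1}(\log n)^d)$ to $O(n^{-2}(\log n)^{2d})$, where $n$ is the mini-batch
size and $d$ is the dimension.
\end{abstract}

\section{Introduction}\label{sec1}

Many elliptic partial differential equations (PDEs) can be solved by minimizing
an energy. The Deep Ritz Method (DRM) of E and Yu \cite{EY} does this over a
class of neural networks, replacing the energy integral at each gradient step by
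a Monte Carlo (MC) average over $n$ points. Chen et al.\ \cite{Chen} proposed
using quasi-Monte Carlo (QMC) points instead. This variant is called DRM-QMC.

Fu and Wang \cite{FW} compared the two algorithms for a fixed network and two
Neumann problems on $[0,1]^d$. Their main result consists of four bounds
\cite[Theorems 3.5 and 3.8, Sections 3.3 and 3.4]{FW}. The generalization error
is $O(n^{-1/2}(\log n)^{1/2})$ for DRM with bounded data, and
$O(n^{-1}(\log n)^d)$ for DRM-QMC with $C^d$ data. If the loss is strongly
convex in the weights and the stepsize lies in $(0,2/L_0)$, where $L_0$ is a
Lipschitz constant of the gradient, the respective training errors are
$O(n^{-1})$ and $O(n^{-1}(\log n)^d)$. Each bound has its own argument. Together
they take nine lemmas and two auxiliary theorems, and they import
symmetrization, Rademacher complexity bounds for networks and the
Koksma--Hlawka inequality.

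We derive all four bounds, for both equations at once, from three short lemmas
that are proved in full. Specifically, we
\begin{enumerate}
\item[(i)] bound the discrepancy of every QMC mini-batch by counting points in
dyadic boxes,
\item[(ii)] write the smooth factor of each integrand as an integral of
indicators of boxes, so that the quadrature error is bounded by a quantity that
does not involve the network, and
\item[(iii)] estimate one gradient step with an arbitrary error, whether random
or deterministic.
\end{enumerate}
The main saving is in (ii). The resulting bound is an integral over boxes, with
no supremum in it, so for random points it is estimated by the variance of a
sample mean. Since it holds for all weights simultaneously, it can be inserted
directly into (iii).

The ingredients are classical, and our contribution is the way they are
combined. The counting in (i) goes back to Sobol' \cite{Sobol}; see also
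\cite{Nied}. The formula in (ii) is the Hlawka--Zaremba identity
\cite{Hlawka,Zaremba}, used here with a weight, and the variance computation is
the usual one for the $L^2$ discrepancy of random points; see \cite{DP} for
background. Kawaguchi et al.\ \cite{Kawaguchi} and Mishra and Rusch \cite{MR}
bound generalization errors by variation times star discrepancy. The former also
treat random points, for which they invoke the empirical process estimate of
\cite{HNWW}. Step (iii) is the standard argument under the Polyak--\L ojasiewicz
inequality \cite{Polyak,KNS}. It is closest to the analysis of biased gradients
by Ajalloeian and Stich \cite{AS}, which is stated for stepsizes up to $1/L_0$.
Training errors governed by the squared quadrature error appear in
\cite{BWM,LO} for randomized QMC, and in \cite[Theorem 4.6]{Chen} for DRM-QMC
under assumed moment conditions on the gradient estimator.

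Section~\ref{sec2} fixes the setting and carries out (i). Section~\ref{sec3}
carries out (ii) and (iii) and compares the results with those of \cite{FW}.
Section~\ref{sec4} contains closing comments.

\section{QMC methods in DRM}\label{sec2}

The setting is that of \cite{FW}. Throughout, $n\ge2$, $|\cdot|$ is the
Euclidean norm, and $C$ denotes constants that do not depend on $n$, the
mini-batch or the iteration number.

\subsection{PDE problems and their variational form}

On $\Omega=[0,1]^d$ consider
\[
-\Delta u+Vu=f\ \text{ in }\Omega,\qquad
\frac{\partial u}{\partial\boldsymbol n}=0\ \text{ on }\partial\Omega,
\]
where $V$ and $f$ are defined at every point and $f\in L^2(\Omega)$. For the
\emph{Poisson equation}, $V=0$ and $\int_\Omega f=0$, and we put $\kappa=1$. For
the \emph{static Schr\"odinger equation}, $0<V_{\min}\le V\le V_{\max}<\infty$,
and we put $\kappa=0$. With $Ih=\int_\Omega h\dd x$, the loss functional is
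\[
\cL(u)=\tfrac12a(u,u)-I(fu),\qquad
a(u,w)=I(\nabla u\cdot\nabla w+Vuw)+\kappa\,(Iu)(Iw).
\]
The form $a$ is an equivalent inner product on $H^1(\Omega)$; in the Poisson
case this is Poincar\'e's inequality. The weak solution $u^*$, taken with mean
zero in the Poisson case, satisfies $a(u^*,w)=I(fw)$ for all
$w\in H^1(\Omega)$. Hence, as in \cite{LLW},
\begin{equation}\label{energy}
\cL(u)-\cL(u^*)=\tfrac12a(u-u^*,u-u^*)\asymp\|u-u^*\|_{H^1(\Omega)}^2 .
\end{equation}

\subsection{DRM}

The trial class $\cF$ consists of the networks
\[
v(\cdot\,;\theta)=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1,
\qquad \theta\in\Theta=[-B_\Theta,B_\Theta]^D .
\]
Here $\sigma(s)=s/(1+e^{-s})$ acts componentwise, the $T_i$ are affine maps of
fixed sizes, and $\theta$ lists their coefficients. Our proofs use only that $v$
is a $C^\infty$ function of $(x,\theta)$ and that $\Theta$ is compact and
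convex.

For a mini-batch $\xi=(X_1,\dots,X_n)\in\Omega^n$, let
\[
Qh=\frac1n\sum_{j=1}^nh(X_j),\qquad Rh=Qh-Ih .
\]
The operators $I,Q,R$ always act on the variable $x$. Set
\begin{equation}\label{mu}
\mu=\tfrac12|\nabla_xv|^2+V\cdot\tfrac12v^2-f\cdot v .
\end{equation}
The loss and the empirical loss of $v(\cdot\,;\theta)$ are then
\[
\cL(\theta)=I\mu+\tfrac\kappa2(Iv)^2,\qquad
\cL_n(\theta)=\cL_n(\theta;\xi)=Q\mu+\tfrac\kappa2(Qv)^2 .
\]
Since $V$ and $f$ are integrable, we may differentiate in $\theta$ under the
integral any number of times. Thus $\cL$ has a bounded Hessian on $\Theta$. We
let $L_0>0$ be any Lipschitz constant of $\nabla\cL=\nabla_\theta\cL$ on
$\Theta$.

Given $\theta_0\in\Theta$, a stepsize $\alpha$ and mini-batches
$\xi_0,\xi_1,\dots$, the weights are updated by
\begin{equation}\label{iter}
\theta_{k+1}=\theta_k-\alpha\nabla\cL_n(\theta_k;\xi_k).
\end{equation}
In DRM the sample points are independent and uniformly distributed on $\Omega$.

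\subsection{DRM-QMC}

Write $[0,y]=\prod_i[0,y_i]$. The star discrepancy of $\xi$ is
\[
D_n^*(\xi)=\sup_{y\in\Omega}|R\one_{[0,y]}| .
\]
(Half-open boxes give the same value for points in $[0,1)^d$, and the same value
up to a factor $2$ in general.) A sequence has \emph{low discrepancy} if its
first $n$ terms satisfy $D_n^*=O(n^{-1}(\log n)^d)$.

\begin{definition}
A \emph{dyadic box} is a product of $d$ intervals of the form
$[b2^{-r},(b+1)2^{-r})\subseteq[0,1)$ with integers $b,r\ge0$. Points
$P_0,P_1,\ldots\in[0,1)^d$ form a \emph{$(t,d)$-sequence in base $2$} if, for
all integers $l,m\ge0$, each dyadic box of volume $2^{-m}$ contains exactly
$2^t$ terms of the run $(P_j:\ l2^{m+t}\le j<(l+1)2^{m+t})$.
\end{definition}

DRM-QMC is the iteration \eqref{iter} with $\xi_k=(P_{kn+1},\dots,P_{kn+n})$,
where $(P_j)$ is a Sobol' sequence. Such a sequence is a $(t,d)$-sequence in
base $2$ for some fixed $t$ \cite{Sobol,Nied}. In \cite{FW}, $n$ is a power of
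$2$, which we do not require. The following lemma provides a discrepancy bound
that is uniform in $k$.

\begin{lemma}\label{batch}
If $\xi$ consists of $n$ consecutive terms of a $(t,d)$-sequence in base $2$ and
$\tau=\lceil\log_2n\rceil$, then $D_n^*(\xi)\le(2^{t+1}\tau^d+d)/n$.
\end{lemma}

\begin{proof}
Let $E$ be a dyadic box of volume $2^{-m}$. In the sum
$nR\one_E=\sum_j(\one_E(P_j)-2^{-m})$, each complete run contributes $0$. There
are at most two incomplete runs, and each contributes a difference of two
numbers in $[0,2^t]$. So $|R\one_E|\le2^{t+1}/n$. If the coordinates of
$z\in\Omega$ are multiples of $2^{-\tau}$, binary expansion splits each
$[0,z_i)$ into at most $\tau$ dyadic intervals, whence
$|R\one_{[0,z)}|\le2^{t+1}\tau^d/n$. Finally, every set $[0,y]\cap[0,1)^d$ lies
between two such boxes whose volumes differ by at most $d2^{-\tau}\le d/n$.
\end{proof}

\section{Error Analysis}\label{sec3}

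Let $u_\cF$ and $u_n$ minimize $\cL$ and $\cL_n$ over $\cF$; they exist by
compactness. Put $\delta(\theta)=\cL(\theta)-\cL(u_\cF)$. The generalization,
approximation and training errors are
\begin{align*}
\Delta\cL_{gen1}&=\E\,|\cL(u_n)-\cL_n(u_n)|, &
\Delta\cL_{gen2}&=\E\,|\cL(u_\cF)-\cL_n(u_\cF)|,\\
\Delta\cL_{app}&=\cL(u_\cF)-\cL(u^*), &
\Delta\cL_{tra}&=\limsup_{k\to\infty}\E\,\delta(\theta_k).
\end{align*}
For DRM-QMC nothing is random and $\E$ may be ignored. These are the quantities
of \cite{FW}, except that the last is written there as a limit, which we do not
assume to exist. All errors that depend on the sample will be bounded in terms
of
\[
\varepsilon(\xi)=\max_{\theta\in\Theta}
\Big(|\cL_n(\theta;\xi)-\cL(\theta)|
+|\nabla\cL_n(\theta;\xi)-\nabla\cL(\theta)|\Big).
\]

\subsection{Generalization error}

For $J\subseteq\{1,\dots,d\}$, possibly empty, let
$\partial_J=\prod_{i\in J}\partial/\partial x_i$. For $y\in\Omega$, let $y^J$ be
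the point obtained by replacing the coordinates outside $J$ by $1$. For a square
integrable function $w$ on $\Omega$, define
\[
S(w)=\sum_J\int_\Omega\big|R\big(w\one_{[0,y^J]}\big)\big|\dd y .
\]

\begin{lemma}\label{parts}
For every mini-batch $\xi$ and every $\varphi\in C^d(\Omega)$,
\begin{equation}\label{key}
|R(w\varphi)|\le S(w)\,\max_J\|\partial_J\varphi\|_\infty .
\end{equation}
Moreover, $S(1)\le2^dD_n^*(\xi)$. For independent uniform points,
$\E[S(w)^2]\le4^dI(w^2)/n$.
\end{lemma}

\begin{proof}
In one variable,
$\varphi(x)=\varphi(1)-\int_0^1\varphi'(y)\one_{[0,y]}(x)\dd y$. Applying this
in each coordinate gives
\[
\varphi(x)=\sum_J(-1)^{|J|}\int_\Omega
(\partial_J\varphi)(y^J)\,\one_{[0,y^J]}(x)\dd y,\qquad x\in\Omega .
\]
Multiply by $w(x)$ and apply $R$, which passes under the integral by Fubini's
theorem. This yields \eqref{key}. The bound on $S(1)$ holds because each of the
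$2^d$ integrands is at most $D_n^*(\xi)$. For independent uniform points,
$\E[(Rh)^2]=\operatorname{Var}h(X_1)/n\le I(h^2)/n$, so the Cauchy--Schwarz
inequality gives
\[
\E[S(w)^2]\le2^d\sum_J\int_\Omega
\E\Big[R\big(w\one_{[0,y^J]}\big)^2\Big]\dd y\le\frac{4^dI(w^2)}n .\qedhere
\]
\end{proof}

\begin{theorem}\label{gen}
The following hold for both equations.
\begin{enumerate}
\item[(i)] For independent uniform points, $\E[\varepsilon(\xi)^2]\le C/n$. In
particular, DRM satisfies
\[
\Delta\cL_{gen1},\ \Delta\cL_{gen2}\le Cn^{-1/2}.
\]
\item[(ii)] If $V,f\in C^d(\Omega)$, then $\varepsilon(\xi)\le CD_n^*(\xi)$ for
every $\xi$. In particular, for the first $n$ terms of any low discrepancy
sequence, and for every mini-batch of DRM-QMC,
\[
\Delta\cL_{gen1},\ \Delta\cL_{gen2}\le Cn^{-1}(\log n)^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let a prime denote the derivative with respect to any one of the $D$ weights.
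Then
\begin{align*}
\cL_n-\cL&=R\mu+\tfrac\kappa2(Qv+Iv)\,Rv,\\
\cL_n'-\cL'&=R\mu'+\kappa\,(Qv)\,Rv'+\kappa\,(Iv')\,Rv .
\end{align*}
The factors $Qv$, $Iv$, $Iv'$ are bounded by the maxima of $|v|$ and $|v'|$ on
the compact set $\Omega\times\Theta$. By \eqref{mu}, each of $\mu,\mu',v,v'$ is
a sum of at most three products $w(x)\varphi(x,\theta)$ with $w\in\{1,V,f\}$ and
$\varphi$ smooth. The derivatives $\partial_J\varphi$ are bounded on
$\Omega\times\Theta$, so \eqref{key} gives
\[
\varepsilon(\xi)\le C\big(S(1)+S(V)+S(f)\big).
\]
If $V,f\in C^d(\Omega)$, the derivatives $\partial_J(w\varphi)$ are bounded too.
We may then apply \eqref{key} to the pair $(1,w\varphi)$ in place of
$(w,\varphi)$ and obtain $\varepsilon(\xi)\le CS(1)$. The two estimates for
$\varepsilon$ now follow from those for $S$ in Lemma~\ref{parts}.

Both generalization errors are at most
$\E\,\varepsilon(\xi)\le(\E[\varepsilon(\xi)^2])^{1/2}$. Together with
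Lemma~\ref{batch}, this gives the remaining claims.
\end{proof}

\begin{remark}
The hypothesis $V\in C^d(\Omega)$ is omitted from the statement of
\cite[Theorem 3.8(ii)]{FW}, but its proof uses it through
\cite[Lemma 3.7(ii)]{FW}. Boundedness of $V$ alone is not enough. Take $f=1$,
and let $V=2$ on the points of the sequence and $V=1$ elsewhere. Small positive
constants have negative loss, so $u_\cF\ne0$, and
$\cL_n(u_\cF)-\cL(u_\cF)\to\frac12I(u_\cF^2)>0$.
\end{remark}

\subsection{Approximation error}

From \eqref{energy} and the definition of $a$,
\[
\Delta\cL_{app}\le\tfrac12\max\{1,\|V\|_\infty\}\,
\inf_{v\in\cF}\|v-u^*\|_{H^1(\Omega)}^2 .
\]
This term is the same for both algorithms and plays no part in their comparison.
For estimates of the infimum, \cite{FW} refers to G\"uhring and Raslan
\cite{GR}. We do not use them.

\subsection{Training error}

The training analysis in \cite{FW} concerns iterates that lie in $\Theta$. It
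assumes that for some $0<c\le L_0$,
\begin{equation}\label{convex}
\cL(\bar\theta)\ge\cL(\theta)+\nabla\cL(\theta)\cdot(\bar\theta-\theta)
+\tfrac c2|\bar\theta-\theta|^2
\qquad\text{for all }\theta,\bar\theta\in\Theta .
\end{equation}
Completing the square shows that the right side is at least
$\cL(\theta)-|\nabla\cL(\theta)|^2/(2c)$. Taking $\bar\theta$ to be a minimizer
gives the Polyak--\L ojasiewicz inequality
\begin{equation}\label{PL}
2c\,\delta(\theta)\le|\nabla\cL(\theta)|^2 ,
\end{equation}
which is all we use. Fix $0<c\le L_0$ and $0<\alpha<2/L_0$, and put
\[
\eta=1-\tfrac12\alpha L_0\in(0,1),\qquad q=1-\tfrac12\alpha\eta c\in(0,1).
\]

\begin{lemma}\label{step}
Let $\theta\in\Theta$ satisfy \eqref{PL}, and let $G=\nabla\cL(\theta)+e$ with
$e\in\mathbb R^D$ arbitrary. If $\theta-\alpha G\in\Theta$, then
\[
\delta(\theta-\alpha G)\le q\,\delta(\theta)+\frac\alpha\eta|e|^2 .
\]
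\end{lemma}

\begin{proof}
Since $\nabla\cL$ is $L_0$-Lipschitz on the segment from $\theta$ to
$\theta-\alpha G$,
\[
\frac{\delta(\theta-\alpha G)-\delta(\theta)}\alpha
\le-(G-e)\cdot G+\frac{\alpha L_0}2|G|^2
=e\cdot G-\eta|G|^2
\le\frac{|e|^2}{2\eta}-\frac\eta2|G|^2 .
\]
By \eqref{PL}, $c\,\delta(\theta)\le\frac12|G-e|^2\le|G|^2+|e|^2$. Substitute
$|G|^2\ge c\,\delta(\theta)-|e|^2$ and use
$\frac1{2\eta}+\frac\eta2\le\frac1\eta$.
\end{proof}

\begin{theorem}\label{tra}
Let $0<\alpha<2/L_0$. Suppose that, almost surely, the iterates \eqref{iter} lie
in $\Theta$ and satisfy \eqref{PL}; the latter is automatic under
\eqref{convex}. Then the following hold for both equations.
\begin{enumerate}
\item[(i)] DRM satisfies $\Delta\cL_{tra}\le Cn^{-1}$.
\item[(ii)] If $V,f\in C^d(\Omega)$, then any deterministic mini-batches give
$\Delta\cL_{tra}\le C\sup_kD_n^*(\xi_k)^2$. In particular, DRM-QMC satisfies
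$\Delta\cL_{tra}\le Cn^{-2}(\log n)^{2d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
At step $k$, Lemma~\ref{step} applies with $|e|\le\varepsilon(\xi_k)$, whatever
the value of $\theta_k$. Take expectations and sum the geometric series:
\[
\E\,\delta(\theta_k)\le q^k\delta(\theta_0)
+\frac2{c\eta^2}\,\sup_j\E[\varepsilon(\xi_j)^2] .
\]
Let $k\to\infty$, and apply Theorem~\ref{gen} and Lemma~\ref{batch}.
\end{proof}

\begin{remark}
Unbiasedness of the gradient estimator, on which the MC argument of \cite{FW}
relies, was not used. For the Poisson loss it fails in general, since
$\E\,\cL_n'-\cL'=n^{-1}\operatorname{Cov}(v(X_1;\theta),v'(X_1;\theta))$. Also,
\cite{FW} writes the training errors as equalities, but the recursions there are
inequalities and yield upper bounds. By Theorem~\ref{tra}(ii), the QMC training
error is not of exact order $n^{-1}(\log n)^d$.
\end{remark}

\begin{remark}
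Weakening \eqref{convex} to \eqref{PL} along the iterates matters when $L\ge2$.
If the matrix of $T_L$ vanishes, the loss does not depend on $T_1$, so
\eqref{convex} cannot hold on all of $\Theta$. In contrast, at any depth,
\eqref{PL} holds for some $c>0$ near each global minimizer at which the Hessian
is positive definite.
\end{remark}

\subsection{Comparison of the total errors}

Table~\ref{tab} sets Theorems~\ref{gen} and~\ref{tra} beside the bounds of
\cite{FW}. Bounded functions are square integrable and $n^{-1}(\log n)^d$ is
bounded, so each of our bounds implies the corresponding one there. This
completes the proof of the main result of \cite{FW}.

\begin{table}[htbp]
\centering
\caption{Upper bounds for a fixed network.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
 & & generalization error & training error\\ \hline
DRM & \cite{FW} & $O(n^{-1/2}(\log n)^{1/2})$ & $O(n^{-1})$\\
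 & this paper & $O(n^{-1/2})$ & $O(n^{-1})$\\ \hline
DRM-QMC & \cite{FW} & $O(n^{-1}(\log n)^d)$ & $O(n^{-1}(\log n)^d)$\\
 & this paper & $O(n^{-1}(\log n)^d)$ & $O(n^{-2}(\log n)^{2d})$\\ \hline
\end{tabular}
\end{table}

In \cite{FW} the total error is bounded by the sum of the generalization,
approximation and training errors. For the iterates the first of these is not
needed, because $\cL(\theta_k)-\cL(u^*)=\Delta\cL_{app}+\delta(\theta_k)$. Under
the hypotheses of Theorem~\ref{tra}, \eqref{energy} therefore gives
\[
\limsup_{k\to\infty}\E\,\|v(\cdot\,;\theta_k)-u^*\|_{H^1(\Omega)}^2
\le C\Delta\cL_{app}+
\begin{cases}
Cn^{-1}&\text{for DRM},\\
Cn^{-2}(\log n)^{2d}&\text{for DRM-QMC}.
\end{cases}
\]
For the empirical minimizer no convexity is needed. From
$\cL_n(u_n)\le\cL_n(u_\cF)$ we get $\cL(u_n)\le\cL(u_\cF)+2\varepsilon(\xi)$, so
under the hypotheses of Theorem~\ref{gen},
\[
\E\,\|u_n-u^*\|_{H^1(\Omega)}^2\le C\Delta\cL_{app}+
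\begin{cases}
Cn^{-1/2}&\text{for DRM},\\
Cn^{-1}(\log n)^d&\text{for DRM-QMC}.
\end{cases}
\]
In both estimates the sampling term is asymptotically smaller for DRM-QMC, in
agreement with the conclusion of \cite{FW}.

\section{Conclusion}\label{sec4}

The four bounds of Fu and Wang follow from a count of points in dyadic boxes,
the weighted quadrature estimate \eqref{key} and one inexact gradient step. The
network enters only through its smoothness, so the proof also covers residual
networks and other smooth activations.

As in the theorems of \cite{FW}, the network and the dimension are fixed and the
training bounds are conditional on hypotheses about the loss and the iterates.
Our MC constant, like the QMC constant, involves $2^d$ and mixed derivatives of
the network. Complexity estimates remain the better tool when the network or the
dimension grows with $n$.

\end{document}
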